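# A Short Proof of the Convergence Rate of the Stochastic Aggregated Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggregated gradient methods minimize a finite sum by reusing stored component gradients. For the variant that refreshes each gradient with probability $\eta$, Öztoprak stated the bound $1-\eta^2\theta\kappa^{-1}$ on the spectral radius of the iteration matrix. We derive it from one scalar identity. The identity also shows that the published statement, which overlooks non-real eigenvalues, is false for some parameters with $\kappa<2$ and $\eta,\theta>1/2$. We prove the bound for exactly the parameters at which it is true, and then derive convergence rates in the quadratic and general cases.

**2010 AMS Classification:** 90C25

**Keywords:** Unconstrained optimization, stochastic gradient, spectral radius.

## 1. Introduction

The problem of interest is

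$$\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\frac1N\sum_{i=1}^N f_i(x),$$

where the $f_i$ are differentiable. When $N$ is large, the full gradient is expensive, and several methods replace it by an average of stored component gradients.

- The *incremental aggregated gradient* method refreshes them in a deterministic order. A linear rate is proved in [3].
- The *stochastic average gradient* (SAG) method refreshes one at random [6]. Zhu, Heath and Mitra [8] give a short high-probability analysis, and Arjevani [1] treats SAG on quadratics as a linear iteration.
- The *generalized SAG* method of Öztoprak [4] refreshes each one with probability $\eta$. Its expected step is described by a $2n\times2n$ matrix $M_k$.

The main result of [4], Theorem 3.1, concerns the steplength $\theta\eta/L$ with $\theta\in(0,1]$. It asserts that the eigenvalues of $M_k$ lie in $[0,1]$ and that $\rho(M_k)\le1-\eta^2\theta\kappa^{-1}$, where $\kappa$ is the condition number. We know of no earlier proof other than the one in [4]. That proof uses a block determinant formula and three separate eigenvalue estimates for an auxiliary matrix depending on $\lambda$. We replace these steps by the identity

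$$(\lambda-c)(\lambda-d)=-\eta bc\le0,$$

which traps a real eigenvalue between two numbers $c,d$ in the desired interval.

The statements in [4] need two corrections.

1. The eigenvalues need not be real, and the bound on $\rho(M_k)$ can fail (Example 1). Our Theorem 3.1 gives the bound for real eigenvalues without restriction, and the necessary and sufficient condition for it to hold for all eigenvalues.
2. Corollaries 3.3 and 3.4 of [4] are stated for the random distance $\|x_k-x_*\|$, which can be almost surely unbounded under their hypotheses (Example 2). The first is really a statement about $E[x_k]$. The second holds as written once the components are assumed smooth with constant $L$.

Our results 3.1–3.4 are numbered as in [4]. Theorem 3.5 is a supplement on convex components.

Reducing an eigenvalue problem to a scalar quadratic through Rayleigh quotients is a standard device [7]. For quadratic $F$, the resulting polynomial is that of Polyak's heavy ball method [5]. The proof of Theorem 3.2 uses the classical Collatz–Wielandt idea of testing a nonnegative matrix on a positive vector.

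**Notation.** The symbol $\rho$ stands for spectral radius, $\|\cdot\|$ for the Euclidean norm, and $x^H$ for the conjugate transpose. Vector inequalities are entrywise.

## 2. The Generalized Stochastic Aggregated Gradient Algorithm

Fix $\eta\in(0,1]$, $\alpha>0$, a starting point $x_0$ and stored points $u_0^1,\dots,u_0^N$. At iteration $k\ge1$ a random index set $S_k$ is drawn. We put $u_k^i=x_k$ if $i\in S_k$, and $u_k^i=u_{k-1}^i$ otherwise. The iteration is

$$x_{k+1}=x_k-\alpha y_k,\qquad y_k=\frac1N\sum_{i=1}^N\nabla f_i(u_k^i).$$

Let $e_k=y_k-\nabla F(x_k)$. Write $E_k$ for expectation given $S_1,\dots,S_k$. These sets determine $x_{k+1}$.

**Assumptions.**

- **A.1.** $F\in C^2(\mathbb R^n)$.
- **A.2.** $F$ is strongly convex, with minimizer $x_*$.
- **A.3.** The averages $H_k$ and $\bar H_k$ of $\nabla^2F$ over the segments $[x_{k-1},x_k]$ and $[x_*,x_k]$ have their eigenvalues in $[\mu,L]$, where $\mu>0$.
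- **A.4.** The events $\{i\in S_k\}$ are independent, each with probability $\eta$.

Throughout,

$$\kappa=L/\mu,\qquad q=1-\eta,\qquad r=1-\eta\alpha\mu .$$

The following lemma from [4] introduces $M_k$. We include its proof.

**Lemma 2.1.** *Under (A.1)–(A.4), the vector $z_k=(e_k/L,\;x_k-x_*)$ satisfies $E_{k-1}[z_k]=M_kz_{k-1}$, where*

$$M_k=\begin{pmatrix}q(I+\alpha H_k)&\frac{q\alpha}{L}H_k\bar H_{k-1}\\-\alpha LI&I-\alpha\bar H_{k-1}\end{pmatrix}.$$

*Proof.* A refreshed component contributes nothing to $e_k$, so

$$E_{k-1}[e_k]=q\big(y_{k-1}-\nabla F(x_k)\big)=q(e_{k-1}+\alpha H_ky_{k-1}).$$

Substitute $y_{k-1}=e_{k-1}+\bar H_{k-1}(x_{k-1}-x_*)$ here and in $x_k=x_{k-1}-\alpha y_{k-1}$. □

## 3. Convergence Results

We begin with the two spectral bounds and then apply them to the iterates.

**Theorem 3.1.** *Assume (A.3). Let $\alpha=\theta\eta/L$ with $\theta\in(0,1]$, so that $r=1-\eta^2\theta\kappa^{-1}$, and put $\gamma=q(1+\alpha L-\alpha\mu)$.*

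*(a) Every real eigenvalue of $M_k$ lies in $[0,r]$.*

*(b) Every non-real eigenvalue satisfies $\operatorname{Re}\lambda\in[0,r]$ and $|\lambda|^2\le\gamma$. Hence $\rho(M_k)\le\max\{r,\sqrt\gamma\}<1$.*

*(c) The bound $\rho(M_k)\le r$ holds for all symmetric $H_k,\bar H_{k-1}$ with eigenvalues in $[\mu,L]$ if and only if $\gamma\le r^2$. This condition holds whenever $\kappa\ge2$, or $\theta\le1/2$, or $\eta\le1/2$.*

*Proof.* Let $(e/L,x)$ be a complex eigenvector for $\lambda$, and put $y=e+\bar H_{k-1}x$. The two block rows read

$$(\lambda-q)e=q\alpha H_ky,\qquad \alpha y=(1-\lambda)x.$$

If $x=0$ then $y=e=0$, so we may take $\|x\|=1$. The numbers $a=\alpha x^HH_kx$ and $b=\alpha x^H\bar H_{k-1}x$ lie in $[\alpha\mu,\alpha L]\subset(0,\eta]$. Multiplying the first row by $\alpha x^H$ and eliminating $e$ and $y$ gives $(\lambda-q)(1-\lambda-b)=qa(1-\lambda)$. With $c=q(1+a-b)$ and $d=1-\eta b$, this is

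$$\lambda^2-(c+d)\lambda+c=0,\qquad\text{that is,}\qquad(\lambda-c)(\lambda-d)=-\eta bc. \tag{3.1}$$

Moreover, $0\le c\le\gamma\le1-\eta^2\le r$ and $0\le d\le r$.

(a) Since $-\eta bc\le0$, a real $\lambda$ lies between $c$ and $d$.

(b) For non-real $\lambda$ the other root is $\bar\lambda$. Thus $\operatorname{Re}\lambda=(c+d)/2$ and $|\lambda|^2=c$.

(c) Sufficiency follows from (b). For necessity, take $\alpha H_k=aI$ and $\alpha\bar H_{k-1}=bI$. Then $M_k$ consists of $n$ copies of a $2\times2$ matrix with trace $c+d$ and determinant $c$. The choice $a=\alpha L$, $b=\alpha\mu$ gives $\rho(M_k)^2\ge c=\gamma$.

Finally, each of the three listed cases gives $2\eta\alpha\mu\le\max\{\eta^2,\alpha\mu\}$. Therefore

$$\gamma\le(1-\eta)(1+\eta-\alpha\mu)\le1-\max\{\eta^2,\alpha\mu\}\le1-2\eta\alpha\mu\le r^2.\qquad\square$$

**Example 1.** Take $F(x)=x^2$, $\mu=L=2$, $\eta=3/4$ and $\theta=1$. Then

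$$M_k=\begin{pmatrix}7/16&3/16\\-3/4&1/4\end{pmatrix}$$

has eigenvalues $(11\pm i\sqrt{135})/32$. Their modulus is $1/2$, whereas the bound claimed in [4] is $7/16$.

**Remark.** The literal claim in [4] that all eigenvalues are real and nonnegative holds for all admissible matrices exactly when $\theta\le(1+\sqrt q)^{-2}$. Indeed, the roots of (3.1) are real if and only if $\sqrt c+\sqrt{\eta b}\le1$. The left side is nondecreasing in $a$. At $a=\alpha L$, its derivative in $b$ is

$$\tfrac12\Big(\sqrt{\eta/b}-\sqrt{q/(1+\alpha L-b)}\Big)\ge0.$$

Its maximum is therefore $\sqrt q+\eta\sqrt\theta$, attained at $H_k=\bar H_{k-1}=LI$. This is at most $1$ precisely under the stated condition.

The second spectral theorem of [4] needs no correction.

**Theorem 3.2.** *Let $\alpha=\theta\eta/(\kappa L)$ with $\theta\in(0,1/2]$, so that $r=1-\eta^2\theta\kappa^{-2}$. Then both eigenvalues of*

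$$\bar M=\begin{pmatrix}q(1+\alpha L)&q\alpha L\\ \alpha L&1-\alpha\mu\end{pmatrix}$$

*lie in $[0,r]$.*

*Proof.* Put $h=\alpha L$. Since $h\le\kappa h\le\eta/2$, we have $q+qh+\kappa h\le1-\eta h\le r$. Hence

$$(\mu,\;L)\,\bar M=\big(\mu(q+qh+\kappa h),\;Lr\big)\le r\,(\mu,\;L). \tag{3.2}$$

So the nonnegative matrix $\bar M$ has operator norm at most $r$ for the norm $\mu|v_1|+L|v_2|$. Its eigenvalues are real because its off-diagonal entries are nonnegative. They are nonnegative because the trace is positive and $\det\bar M\ge q(1-2h^2)\ge0$. □

### 3.1. Quadratic Case

If $F$ has constant Hessian $H$, then $M_k=M$ is constant, and Lemma 2.1 gives $E[z_k]=M^kz_0$.

**Corollary 3.3.** *Assume (A.1)–(A.4), let $F$ be quadratic, and let $\alpha=\theta\eta/L$ with $\theta\in(0,1]$. Then*

$$\|E[x_k]-x_*\|=O\big(\max\{r,\sqrt q\}^k\big).$$

*Thus the rate $r=1-\eta^2\theta\kappa^{-1}$ holds if $q\le r^2$, which includes the three cases in Theorem 3.1(c). If $q>r^2$, that rate fails for every $z_0\ne0$.*

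*Proof.* If $q=0$, the method is gradient descent from $k=1$ on, with contraction factor $r$. Let $q>0$. Diagonalizing $H$ splits $M$ into real $2\times2$ blocks, whose characteristic equations are (3.1) with $a=b$ and $c=q$. Now $-\eta bc<0$, so real eigenvalues lie strictly between $c$ and $d$, hence in $[0,r)$. A non-real eigenvalue has modulus $\sqrt q$ and is simple in its block. This gives the upper bound. The three cases are covered because $q\le\gamma$.

If $q>r^2$, no block has real eigenvalues, since their product would be $q$. So $M$ is diagonalizable with all eigenvalues of modulus $\sqrt q$, and $\|E[z_k]\|\ge Cq^{k/2}$ for some $C>0$. Since $\alpha e_k=x_k-x_{k+1}-\alpha H(x_k-x_*)$, this rules out $E[x_k]-x_*=O(r^k)$. □

The expectation cannot be removed, because (A.1)–(A.4) do not control the individual components.

**Example 2.** Let $N=2$ and $f_{1,2}(x)=(1\pm1000)x^2$, so that $F(x)=x^2$ and $\mu=L=2$. Take $\eta=4/5$, $\theta=1/2$ and $x_0=u_0^1=u_0^2=1$. Both steplength rules give $\alpha=1/5$. We show that $(x_k)$ is almost surely unbounded.

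Let $s_0=x_0$, and let $s_1,s_2,\dots$ be the iterates at the successive times when $S_k\neq\emptyset$. Just after the $m$th such time, the stored points are $s_m$ and some $v$. For some integer $\tau\ge1$,

$$s_{m+1}=s_m-\frac\tau5\big[(s_m+v)\pm1000(s_m-v)\big].$$

We claim by induction that $|s_{m+1}-u|\ge(|s_{m+1}|+|u|)/4$ for both stored points $u$.

- If $m=0$ or both components were refreshed, then $v=s_m$ and $s_{m+1}=(1-2\tau/5)s_m$. The factor is $3/5$, $1/5$, or at most $-1/5$. So the claim holds, and $|s_{m+1}|\ge|s_m|/5$.
- If only one was refreshed, induction gives $|s_m-v|\ge(|s_m|+|v|)/4$. Hence $|s_{m+1}|\ge48(|s_m|+|v|)$, which implies the claim.

For $m\ge1$ these cases occur independently, with probabilities $2/3$ and $1/3$. By the strong law of large numbers, almost surely

$$\liminf_{m\to\infty} m^{-1}\log|s_m|\ge\tfrac13\log(48/25)>0.$$

### 3.2. General Case

By Example 2, any rate for the random iterates requires a hypothesis on the components. The first one we use holds if every $\nabla f_i$ is $L$-Lipschitz.

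**Corollary 3.4.** *Assume (A.1)–(A.4) and*

$$\frac1N\sum_{i=1}^N\|\nabla f_i(x)-\nabla f_i(x')\|\le L\|x-x'\|\qquad\text{for all }x,x'.$$

*Let $\alpha=\theta\eta/(\kappa L)$ with $\theta\in(0,1/2]$. Then $\|x_k-x_*\|=O\big((1-\eta^2\theta\kappa^{-2})^k\big)$, both in expectation and almost surely.*

*Proof.* Put $\delta_k=\|x_k-x_*\|$ and $\varepsilon_k=\frac1N\sum_i\|\nabla f_i(u_k^i)-\nabla f_i(x_k)\|\ge\|e_k\|$. The triangle inequality gives $\|y_k\|\le\varepsilon_k+L\delta_k$ and

$$E_k[\varepsilon_{k+1}]\le q(\varepsilon_k+\alpha L\|y_k\|),\qquad\delta_{k+1}\le\alpha\varepsilon_k+(1-\alpha\mu)\delta_k.$$

Thus $w_k=(\varepsilon_k/L,\delta_k)^T$ satisfies $E_k[w_{k+1}]\le\bar Mw_k$. By (3.2), $r^{-k}(\mu,L)w_k$ is a nonnegative supermartingale. It has bounded expectation, and it is almost surely bounded because nonnegative supermartingales converge almost surely (Doob's theorem). □

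Convexity of the components is an alternative hypothesis. It gives a rate of order $\kappa^{-1}$ even for non-quadratic $F$. The proof combines a heavy-ball kinetic energy with linearization gaps of the components. Related gaps appear in the analysis of SAGA [2].

**Theorem 3.5.** *Assume (A.1) and (A.4), let every $f_i$ be convex, and let $\mu I\preceq\nabla^2F\preceq LI$ everywhere, with $\mu>0$. For $\alpha=\theta\eta/L$ with $\theta\in(0,1)$, put $\sigma=\max\{r,\;q/(1-\alpha L)\}<1$. Then $\|x_k-x_*\|^2=O(\sigma^k)$, both in expectation and almost surely. If $\theta\le\kappa/(\kappa+\eta)$, then $\sigma=1-\eta^2\theta\kappa^{-1}$.*

*Proof.* Fix $k$. For an index set $S$, define

$$\phi_S(x)=\frac1N\sum_{i\in S}\big[f_i(x)-f_i(u_k^i)-\nabla f_i(u_k^i)^T(x-u_k^i)\big]\ge0.$$

This is $F$ minus a convex function, so $\phi_S(x+v)\le\phi_S(x)+\nabla\phi_S(x)^Tv+\frac L2\|v\|^2$. Taking $v=-\nabla\phi_S(x)/L$ gives $\|\nabla\phi_S\|^2\le2L\phi_S$.

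Let $\phi$ correspond to the full index set, so that $\nabla\phi=\nabla F-y_k$. Put $D_k=\phi(x_k)$, $P=\phi(x_{k+1})$ and $p=\nabla\phi(x_{k+1})$. Refreshing a component resets its gap to zero, and $y_{k+1}=y_k+\nabla\phi_{S_{k+1}}(x_{k+1})$. Hence

$$E_k[D_{k+1}]=qP,\qquad E_k\|y_{k+1}\|^2\le\|y_k\|^2+2\eta\,p^Ty_k+2\eta LP.$$

Strong convexity of $\phi$ gives $\alpha p^Ty_k\le D_k-P-\frac12\mu\alpha^2\|y_k\|^2$. Therefore $V_k=\frac{\alpha}{2\eta}\|y_k\|^2+D_k/\sigma$ satisfies

$$E_k[V_{k+1}]\le r\,\frac{\alpha}{2\eta}\|y_k\|^2+D_k-\Big(1-\alpha L-\frac q\sigma\Big)P\le\sigma V_k.$$

So $\sigma^{-k}V_k$ is a nonnegative supermartingale. The rates follow from

$$\mu\|x_k-x_*\|\le\|\nabla F(x_k)\|\le\|y_k\|+\sqrt{2LD_k}.$$

Finally, if $\theta\le\kappa/(\kappa+\eta)$, then $(1-\alpha L)r\ge1-\theta\eta(1+\eta/\kappa)\ge q$, and so $\sigma=r$. □

Theorem 3.5 bounds the squared distance, so the factor it gives for the distance itself is $\sqrt\sigma$. For ordinary SAG with uniformly smooth components, [6] allows longer steps and has a better dependence on $N$ than these bounds have at $\eta=1/N$.
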